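# Model Checking the Logic of *Meets* and *Started-by* Beyond Homogeneity: a Trichotomy for Solvable Labelling Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the homogeneity assumption, a proposition letter holds over a path exactly when it holds at all of its states. In this setting, Bozzelli, Molinari, Montanari, Peron, and Sala proved that model checking the interval logics $\mathsf{AB}$ and $\mathsf{A\overline{A}B}$ is $\mathbf{P^{NP}}$-complete. We study how far the assumption can be relaxed, replacing it by a fixed regular language, the *labelling rule*. We identify two patterns in the minimal automaton of a rule, *latches* and *fuses*. Either one makes model checking $\mathbf{PSPACE}$-complete and forces exponentially long counterexamples, already for the fragment $\mathsf B$. For rules with a solvable syntactic monoid, which include all star-free rules, these are the only obstructions. In their absence, $\mathsf{A\overline{A}B}$ remains in $\mathbf{P^{NP}}$, and $\mathsf{AB}$ is $\mathbf{P^{NP}}$-complete unless the rule depends on length only, in which case it is in $\mathbf P$. The same trichotomy holds, without solvability, for finite sets of rules closed under right quotients. As a consequence, the usual symmetry between prefixes and suffixes breaks down: for a two-state rule, $\mathsf B$ is $\mathbf{PSPACE}$-complete while $\mathsf{A\overline{A}E}$ is in $\mathbf{P^{NP}}$.

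## 1 Introduction

This paper is about the limits of the $\mathbf{P^{NP}}$ upper bound for model checking the logic $\mathsf{AB}$ of Allen's relations *Meets* and *Started-by*. This logic is a fragment of Halpern and Shoham's interval logic HS [9]. When HS is interpreted over a Kripke structure, intervals are finite paths, and one has to decide how the labels of the states determine the label of a path. The usual choice is *homogeneity* [13]: a letter holds over a path if and only if it holds at each of its states.

Under homogeneity, Bozzelli et al. [2] proved that model checking is $\mathbf{P^{NP}}$-complete for $\mathsf{AB}$, for its extension $\mathsf{A\overline{A}B}$ with *Met-by*, and for their mirror images. However, many natural interval properties are not homogeneous. A signal may be required to hold up to isolated glitches, or only at sampling instants, and a request may be required to be granted within the interval. Each such convention is a regular language, which we call a *labelling rule*. For which rules does the theorem of [2] survive?

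We answer the question by means of two patterns in the minimal automaton of the rule. A *latch* is a rewritable bit that can be read off the truth value of the letter without being lost. A *fuse* is a rewritable bit for which a wrong guess of its value leaves a permanent trace. Both can be detected in polynomial time from the automaton. We prove the following.

- For every rule with a latch or a fuse, model checking $\mathsf B$, $\mathsf{AB}$, and $\mathsf{A\overline{A}B}$ is $\mathbf{PSPACE}$-complete, and shortest counterexamples can be exponentially long.
- For every *solvable* rule with neither pattern, $\mathsf{A\overline{A}B}$ has counterexamples of polynomial length and can be checked in $\mathbf{P^{NP}}$. Solvable rules are those definable in first-order logic with modular counting quantifiers [18].
- For every rule, $\mathsf{AB}$ is $\mathbf{P^{NP}}$-hard, unless the rule depends on length only. In that case $\mathsf{AB}$ is in $\mathbf P$.

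Finitely many rules may be used together. Solvability can be dropped if the set of rules is closed under right quotients. This covers aggregation in an arbitrary finite monoid, when formulas may test the aggregated value. Sets of rules that have neither pattern and meet neither hypothesis are not classified.

**Related work.** Labellings determined by the first state of an interval go back to Moszkowski [14]. Lomuscio and Michaliszyn considered labellings determined by the two endpoints [11], and later by regular expressions [12]. When regular expressions are part of the input, all the fragments considered here, including the propositional one, are $\mathbf{PSPACE}$-complete [4] (see also [5, Table 1]). To the best of our knowledge, the rules lying between homogeneity and this general setting had not been classified.

The closest algebraic work concerns the intersection problem for varieties of finite monoids. Fleischer and Kufleitner [8] proved that it is in $\mathbf{NP}$ within the variety $\mathbf{DO}$ and $\mathbf{PSPACE}$-complete outside $\mathbf{DS}$. Fleischer [7] extended hardness to semigroup varieties outside $\mathbf{LDS}$. Fuses are an automaton form of the obstruction used there, and our reduction for them adapts the idea of storing bits in copies of the Brandt monoid [1, 8, 17]. Our contraction lemma reaches beyond $\mathbf{DO}$, but, unlike the theorem of [8], it requires a fixed semigroup with solvable subgroups.

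Latches have no counterpart in those results, as they are due to the ability of $\langle B\rangle$ to inspect prefixes. In fact, the border we find is not a property of the syntactic monoid. The rules "even length" and "even number of 1s" have the same monoid, yet the first puts $\mathsf{AB}$ in $\mathbf P$ and the second makes it $\mathbf{PSPACE}$-complete.

**Organization of the paper.** Section 2 defines rules and patterns. Section 3 proves the upper bounds. Sections 4 and 5 prove $\mathbf{P^{NP}}$-hardness and $\mathbf{PSPACE}$-hardness, respectively. The results are collected in Theorem 5.

## 2 Preliminaries

**Kripke structures and labelling rules.** We fix a finite alphabet $\Sigma$ of *symbols*. A *rule* is a regular language $L\subseteq\Sigma^*$. Throughout, $\Lambda$ is a fixed, finite, non-empty set of rules. It is not part of the input, and constants and polynomials may depend on it.

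**Definition 1.** A *$\Lambda$-structure* $\mathcal K$ consists of a finite set $W$ of states, a left-total transition relation on $W$, an initial state $w_0$, and a finite set of proposition letters. Each letter $p$ comes with a rule $L_p\in\Lambda$ and a map $\mu_p:W\to\Sigma$.

A *track* is a non-empty finite path $\rho$ of $\mathcal K$. It is *initial* if it starts at $w_0$. Its length $|\rho|$ is its number of states, and $\rho(1,j)$ is its prefix of length $j$. We say that $p$ *reads* the word $\mu_p(\rho)\in\Sigma^+$ along $\rho$.

**The logic.** Formulas are built from letters by Boolean connectives and modalities. The clauses for the modalities are those of [2]; only the clause for letters changes.

- $\mathcal K,\rho\models p$ iff $\mu_p(\rho)\in L_p$.
- $\mathcal K,\rho\models\langle A\rangle\chi$ iff $\chi$ holds on some track starting at the last state of $\rho$.
- $\mathcal K,\rho\models\langle\overline A\rangle\chi$ iff $\chi$ holds on some track ending at the first state of $\rho$.
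- $\mathcal K,\rho\models\langle B\rangle\chi$ (resp., $\langle E\rangle\chi$) iff $\chi$ holds on some non-empty proper prefix (resp., suffix) of $\rho$.

We write $[B]\chi$ for $\neg\langle B\rangle\neg\chi$. Fragments are named after their modalities, and $\mathsf{Prop}$ has none. We write $\mathcal K\models\psi$ if all initial tracks satisfy $\psi$; an initial track violating $\psi$ is a *counterexample*. For a fragment $\mathsf F$, the problem $\mathrm{MC}(\mathsf F,\Lambda)$ asks whether $\mathcal K\models\psi$, given a $\Lambda$-structure $\mathcal K$ and an $\mathsf F$ formula $\psi$. Homogeneity is the case $\Sigma=\{0,1\}$, $\Lambda=\{1^*\}$.

**Latches and fuses.** Consider the minimal complete deterministic automaton of a rule $L$. To avoid confusion with $W$, we call its states *modes*. We write $Q_L$ for the set of modes, $\iota$ for the initial one, and $qx$ for the mode reached from $q$ by the word $x$. Words act on pairs of modes componentwise. A word $z$ *separates* $q$ and $q'$ if exactly one of $qz$ and $q'z$ is accepting. By minimality, any two distinct modes are separated by some word. The mode of a letter $p$ after a track $\rho$ is $\iota\,\mu_p(\rho)$, computed in the automaton of $L_p$.

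**Definition 2.** A *latch* consists of modes $q_0,q_1$ and words $e,u_0,u_1$ of the same positive length such that
$$q_be=q_b,\qquad q_bu_b=q_{1-b}\qquad(b=0,1),$$
and some common prefix $z$ of $u_0$ and $u_1$, possibly empty, separates $q_0$ and $q_1$.

A *fuse* consists of modes $s,t,s',t'$, with $s\neq t$, and words $y_s,y_t,e,u,v,f$ of the same positive length such that $\iota y_s=s$, $\iota y_t=t$, the word $e$ fixes all four modes, and
$$(s,t)u=(s',t'),\qquad (s',t')v=(s,t),\qquad (s,t)f=(s,t),\qquad s'f=t'f .$$

A rule is *tame* if it has neither a latch nor a fuse.

For given modes, the existence of the required words is a reachability question in a product of a constant number of copies of the automaton. Hence tameness is decidable in polynomial time from the minimal automaton.

**Definition 3.** A rule is a *length rule* if membership in it depends only on the length of the word. It is *solvable* if all subgroups of the transition monoid of its minimal automaton are solvable. The set $\Lambda$ is *admissible* if at least one of the following holds:

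1. all its rules are solvable;
2. it is closed under right quotients, that is, $\{x: xz\in L\}\in\Lambda$ for all $L\in\Lambda$ and $z\in\Sigma^*$.

The following table lists some solvable rules. The symbols $r$, $g$, and $n$ stand for request, grant, and neither.

| Rule | Pattern |
|---|---|
| all symbols are 1 (homogeneity) | tame |
| the first and the last symbol are 1 | tame |
| there are no two consecutive 0s | tame |
| all symbols at even positions are 1 | tame |
| # occurs, and an even number of 1s precede its first occurrence | tame |
| the number of 1s is even | latch, no fuse |
| *response*: every $r$ is eventually followed by a $g$ | latch, no fuse |
| ignoring $n$, the symbols $r$ and $g$ alternate, starting with $r$ | fuse, no latch |

For instance, the response rule has two modes, recording whether a request is pending. They form a latch with $e=n$, $u_0=r$, $u_1=g$, and $z$ empty. There is no fuse, since a word merging the two modes cannot fix both.

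**The general picture.** For a set $\Lambda$ of solvable rules, not all of them length rules, we obtain the following bounds.

| Patterns occurring in $\Lambda$ | $\mathsf{Prop}$ | $\mathsf{A\overline A}$ | $\mathsf B$ | $\mathsf{AB}$, $\mathsf{A\overline AB}$ |
|---|---|---|---|---|
| none | in $\mathbf{coNP}$ | in $\mathbf{P^{NP}}$ | in $\mathbf{coNP}$ | $\mathbf{P^{NP}}$-complete |
| a latch, no fuse | in $\mathbf{coNP}$ | in $\mathbf{P^{NP}}$ | $\mathbf{PSPACE}$-complete | $\mathbf{PSPACE}$-complete |
| a fuse | $\mathbf{PSPACE}$-complete | $\mathbf{PSPACE}$-complete | $\mathbf{PSPACE}$-complete | $\mathbf{PSPACE}$-complete |

## 3 A $\mathbf{P^{NP}}$ model checking algorithm for admissible sets of tame rules

The algorithm of [2] rests on a polynomial-size model-track property from [3]. That property exploits the fact that a homogeneous letter changes its truth value at most once along a track. A tame letter may change both its mode and its truth value unboundedly often, so a different argument is needed. We use the absence of fuses to shorten a track without changing the final modes. We then use the absence of latches to control the truth values on the prefixes of the shortened track.

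**The semigroup of a rule.** We use standard facts on finite semigroups and Green's relations $\mathcal R,\mathcal L,\mathcal H,\mathcal J$ [6, 10].

- If $st\mathrel{\mathcal J}s$ then $st\mathrel{\mathcal R}s$, and if $st\mathrel{\mathcal J}t$ then $st\mathrel{\mathcal L}t$ (*stability*).
- A 0-minimal ideal $I$ either satisfies $I^2=\{0\}$ or is a regular Rees matrix semigroup with zero over one of its subgroups.
- Every subgroup of a quotient of $S$ is the image of a subgroup of $S$.

We write $S^1$ for $S$ with an identity adjoined, which is the image of the empty word. The exponent $\omega$ is a positive integer such that all $\omega$-th powers are idempotent.

Fix $d\ge1$ such that, for all $L\in\Lambda$ and $j\geq1$, the words of length $d$ and those of length $jd$ induce the same set of transformations of $Q_L$. Such a $d$ exists because the set of transformations induced by single symbols has an idempotent power under the product of sets (cf. [18]).

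Let $Q^0_L$ be the set of modes reached from $\iota$ by words of length divisible by $d$. The transformations of $Q_L^0$ induced by the words of length $d$ form a semigroup, which we denote by $S_L$.

A finite semigroup $S$ belongs to $\mathbf{LDS}$ if, for every idempotent $e$ and all $a,b\in eSe$,
$$\big((ab)^\omega(ba)^\omega(ab)^\omega\big)^\omega=(ab)^\omega. \tag{1}$$
Writing $a=x^\omega yx^\omega$ and $b=x^\omega zx^\omega$ turns (1) into an identity with the same variables on both sides. Hence $\mathbf{LDS}$ is closed under finite products, quotients, and adjoining a zero.

**Lemma 1.** *If $L$ has no fuse, then $S_L\in\mathbf{LDS}$.*

*Proof.* Let $e,a,b$ be as in (1), and put $f=(ab)^\omega$ and $g=(ba)^\omega$. We claim that $f$ is injective on $Q^0_Lg$.

Suppose that $s'\ne t'$ belong to $Q_L^0g$ and $s'f=t'f$. Put $u=(ab)^{\omega-1}a$, $v=b$, and $(s,t)=(s',t')v$. Since $vu=g$, we have $(s,t)u=(s',t')$, and thus $s\ne t$. Since $uv=f$, we have $(s,t)f=(s,t)$. All four modes are fixed by $e$, because $ge=g$ and $ve=v$. The modes $s$ and $t$ are reached from $\iota$ by words whose lengths are positive multiples of $d$, hence by words of length $d$. As $e,u,v,f$ are also induced by words of length $d$, we have found a fuse. This proves the claim.

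Symmetrically, $g$ is injective on $Q_L^0f$. Therefore $fgf$ permutes $Q_L^0f$, and $(fgf)^\omega$ is the identity on this set. It follows that $(fgf)^\omega=f(fgf)^\omega=f$. ∎

**Lemma 2.** *Let $L\in\Lambda$. If $L$ is solvable, or if $\Lambda$ is closed under right quotients and none of its rules has a latch, then all subgroups of $S_L$ are solvable.*

*Proof.* The first case holds because $S_L$ is a quotient of a subsemigroup of the transition monoid.

In the second case, we show that all subgroups are trivial. Suppose that a subgroup with identity $e$ contains $g\neq e$. Choose $q$ with $qe\ne qg$, and put $q_0=qe$ and $q_1=qg$. Words of length $d$ inducing $e,g,g^{-1}$ satisfy the equations of a latch. Let $y$ separate $q_0$ and $q_1$. The rule $\{x:xy\in L\}\in\Lambda$ is recognized by the automaton of $L$ with a different accepting set, which contains exactly one of $q_0,q_1$. The images of these two modes in the minimal automaton of that rule form a latch with $z$ empty, a contradiction. ∎

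**Contracting words.** For words over a finite alphabet $\Gamma$, we write $x'\preceq_k x$ if either $x'=x$ or all of the following hold:

- both words have length at least $k$;
- they have the same prefix and the same suffix of length $k$;
- every factor of $x'$ of length $k$ is a factor of $x$.

This relation is transitive and compatible with concatenation, and $\preceq_{k+1}$ implies $\preceq_k$.

**Lemma 3.** *Let $S\in\mathbf{LDS}$, $k>|S|^2$, and $s\in S$, and let $h:\Gamma^+\to S$ be a morphism. If $x'\preceq_kx$ and $s\,h(x)\mathrel{\mathcal R}s$, then $s\,h(x')\mathrel{\mathcal R}s$.*

*Proof.* Let $R$ be the $\mathcal R$-class of $s$. Then $s\,h(y)\in R$ for every prefix $y$ of $x$. Suppose that this fails for some prefix of $x'$, and take the shortest one. It is longer than $k$, so it has the form $y'z\gamma$ with $\gamma\in\Gamma$ and $|z|=k-1$. As $z\gamma$ is a factor of $x$, the word $x$ has a prefix $yz\gamma$.

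The word $z$ has $k>|S|^2$ prefixes. Hence $z=z_1z_2z_3$, with $z_2$ non-empty, where both $r=s\,h(yz_1)$ and $r'=s\,h(y'z_1)$ are fixed by right multiplication by $h(z_2)$. They are then fixed by $e=h(z_2)^\omega$ as well. Put $c=h(z_3\gamma)$. We have $r,r',rc\in R$ and $r'c\notin R$.

Choose $\alpha,\beta\in S^1$ with $rc\alpha=r'$ and $r'\beta=r$, and put $a=ec\alpha e$ and $b=e\beta e$. Then $ra=r'$ and $r'b=r$, so $r'(ba)^\omega=r'$. By (1), with $a$ and $b$ exchanged,
$$r'=r'\big((ba)^\omega(ab)^\omega(ba)^\omega\big)^\omega\in r'aS^1\subseteq r'cS^1 .$$
Thus $r'c\in R$, a contradiction. ∎

The next lemma shortens a word while preserving its images under many morphisms at once. We use Olson's theorem [15] in the following form: for a prime $\ell$, every sequence of $m(\ell-1)+1$ elements of $\mathbb Z_\ell^m$ has a non-empty subsequence with sum zero.

**Lemma 4.** *Let $S\in\mathbf{LDS}$ have only solvable subgroups, and let $k\ge1$. There is a polynomial $\pi$ such that, for every finite $\Gamma$, all morphisms $h_1,\dots,h_n:\Gamma^+\to S$, and every $x\in\Gamma^+$, some $x'\preceq_kx$ satisfies $|x'|\le\pi(n,|\Gamma|)$ and $h_i(x')=h_i(x)$ for all $i$.*

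*Proof.* We may assume that $S$ has a zero and that $k>|S|^2$. We proceed by induction on $|S|$, keeping $k$ fixed.

(Base case: $|S|=1$.) Suppose that $x=\alpha y\beta=\alpha'y\beta'$, with $|y|=k$ and $|\alpha|<|\alpha'|$. Then $\alpha y\beta'\preceq_kx$ is shorter than $x$. Repeating this step leads to length at most $|\Gamma|^k+k$.

(Inductive case.) Let $I=J\cup\{0\}$ be a 0-minimal ideal, where $J$ is a $\mathcal J$-class. In each of the two cases below we define a proper quotient $S'$ of $S$. We write $\pi'$ for the bound given by the inductive hypothesis, applied to the compositions of the $h_i$ with the quotient map.

*Case 1: $I^2=\{0\}$, or $I$ is a Rees matrix semigroup over the trivial group.* Let $S'$ be obtained by collapsing $I$ to zero. We shall mark at most $3n$ positions of $x$, and contract each maximal unmarked factor by the inductive hypothesis. The result $x'\preceq_kx$ has length at most $(3n+1)\pi'+3n$.

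Fix $i$, and call a word *light* if it is empty or its $h_i$-image is outside $I$. A factor $y$ delimited by marked positions or by the ends of $x$ is turned into some $y'\preceq_ky$, and $h_i(y')=h_i(y)$ if $y$ is light. This remains true whatever further positions are marked. So it suffices to find three marks that guarantee $h_i(x')=h_i(x)$.

(a) If $x$ is light, no mark is needed.

(b) Let $h_i(x)\in J$. Write $x=y\gamma x_1$, where $y\gamma$ is the shortest prefix that is not light and $\gamma\in\Gamma$, and mark this $\gamma$. If $x_1$ is light, we are done. Otherwise, write $x_1=m\bar\gamma z$, where $\bar\gamma z$ is the shortest suffix that is not light and $\bar\gamma\in\Gamma$, and mark this $\bar\gamma$ too.

The elements $s=h_i(y\gamma)$ and $t=h_i(\bar\gamma z)$ belong to $J$ and are preserved by the contraction. By stability, the old value $s\,h_i(m)\,t$ is $\mathcal R$-equivalent to $s$ and $\mathcal L$-equivalent to $t$. By Lemma 3, the new value $s\,h_i(m')\,t$ is $\mathcal R$-equivalent to $s$. It thus lies in $J$, and by stability it is $\mathcal L$-equivalent to $t$. So the two values are $\mathcal H$-equivalent. Since the old value is a non-zero element of $I^2$, the ideal $I$ is a Rees matrix semigroup over the trivial group. Its $\mathcal H$-classes are singletons, and the two values coincide.

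(c) Let $h_i(x)=0$, and let $x_0\gamma$ be the shortest prefix with image $0$. Mark $\gamma$, and mark $x_0$ as in (a) or (b). The image of $x_0\gamma$ is preserved, so $h_i(x')=0$.

*Case 2: $I$ is a Rees matrix semigroup over a non-trivial group $G$.* As $G$ is solvable, it has a normal subgroup $N\cong\mathbb Z_\ell^r$, with $\ell$ prime and $r\ge1$. Let $N$ act on $J$ by $\nu\cdot(\alpha,g,\beta)=(\alpha,\nu g,\beta)$, in Rees coordinates, and trivially on $S\setminus J$. For $s\in J$ and $t\in S$, we have
$$(\nu\cdot s)\,t=\nu\cdot(st),\qquad t\,(\nu\cdot s)\in N\cdot(ts). \tag{2}$$
For $t\in I$, this follows from the Rees multiplication and the normality of $N$. For arbitrary $t$, replace $t$ by $ft$ (resp., $tf$), where $f\in J$ is an idempotent acting as a right (resp., left) identity on the $\mathcal H$-class of $s$. By (2), the orbits of $N$ are the classes of a congruence. Let $S'$ be the quotient.

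Put $D=rn(\ell-1)+1$. It suffices to show that every $x$ of length at least $D(\pi'+1)$ can be strictly shortened, subject to the other requirements. Write $x=x_1\cdots x_D$ with $|x_j|>\pi'$ for all $j$. The inductive hypothesis gives strictly shorter words $x'_j\preceq_kx_j$ with the same images in $S'$. Put $s_{i,j}=h_i(x_1\cdots x_j)$, and choose $\nu_{i,j}\in N$ such that
$$h_i(x_1\cdots x_{j-1}x'_j)=\nu_{i,j}\cdot s_{i,j},$$
taking $\nu_{i,j}=1$ when $s_{i,j}\notin J$. Olson's theorem, applied in $N^n$, yields a non-empty $X\subseteq\{1,\dots,D\}$ with $\prod_{j\in X}\nu_{i,j}=1$ for all $i$. Let $x'$ be obtained by replacing $x_j$ with $x'_j$ for all $j\in X$.

If $h_i(x)\notin J$, its orbit is a singleton, so $h_i(x')=h_i(x)$. If $h_i(x)\in J$, an induction on $j$ shows that the first $j$ factors of $x'$ have image
$$\Big(\prod_{l\in X,\ l\le j}\nu_{i,l}\Big)\cdot s_{i,j}.$$
Indeed, if $j=1$ or $s_{i,j-1}\notin J$, then no $s_{i,l}$ with $l<j$ is in $J$. The product accumulated before step $j$ is then $1$, and the step follows from the choice of $\nu_{i,j}$. If $s_{i,j-1}\in J$, the step follows from that choice and the first equation of (2). For $j=D$ we obtain $h_i(x')=h_i(x)$. ∎

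**Controlling prefixes.** Consider the graph on $Q_L\times\mathbb Z_d$ with edges $(q,r)\to(qa,r+1)$ for $a\in\Sigma$. Its strongly connected components are the *phases* of $L$. The next lemma says that, in the absence of latches, acceptance within a phase depends only on the most recent symbols and on the position modulo $d$. The mode itself need not be determined by these data.

**Lemma 5.** *Assume that $L$ has no latch. Let $x$ be a word of length at least $d|Q_L|^2$ whose runs from $(q,r)$ and from $(q',r)$ lie entirely in one and the same phase. Then $x$ does not separate $q$ and $q'$.*

*Proof.* Two of the prefixes of $x$ of lengths $0,d,\dots,d|Q_L|^2$ send $(q,q')$ to the same pair $(q_0,q_1)$. Thus $x=x_1ez$, where $(q,q')x_1=(q_0,q_1)$, the word $e$ fixes $q_0$ and $q_1$, and $|e|$ is a positive multiple of $d$.

Put $r'=r+|x_1|$. For $b=0,1$, the vertices $(q_bz,r'+|z|)$ and $(q_{1-b},r')$ are in the same phase. Hence there is a word $y_b$ such that $q_bzy_b=q_{1-b}$ and $d$ divides $|zy_b|$.

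The words $e$, $zy_0e$, and $zy_1e$ satisfy the equations of a latch, but their lengths may differ. By the choice of $d$, the transformation induced by $e$ is induced by a word of length $jd$, for every $j\ge1$. Replacing the final factor $e$ in each of the three words, we can make their lengths equal. As there is no latch, $z$ does not separate $q_0$ and $q_1$, which is the claim. ∎

We can now prove the model-track property.

**Theorem 1.** *Assume that either*

1. *$\Lambda$ is admissible, all its rules are tame, and $\mathsf F=\mathsf{A\overline AB}$; or*
2. *all rules of $\Lambda$ are solvable and have no fuse, and $\mathsf F=\mathsf{A\overline A}$.*

*If a track $\rho$ of a $\Lambda$-structure satisfies an $\mathsf F$ formula $\varphi$, then so does a track with the same first and last state, whose length is bounded by a polynomial in $|W|$ and $|\varphi|$.*

*Proof.* Let $p_1,\dots,p_n$ be the letters of $\varphi$. By Lemmas 1 and 2, the semigroup $S=\prod_{L\in\Lambda}S_L$ satisfies the hypotheses of Lemma 4. Let $\Gamma=W^d$, and call its elements *blocks*. Let $h_i:\Gamma^+\to S$ send a sequence of blocks to the transformations induced by the word that $p_i$ reads along it. Fix $k\ge2$ such that $k>|Q_L|^2$ for all $L\in\Lambda$.

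View $\rho$ as a sequence of blocks followed by fewer than $d$ states. Suppose that we replace a sequence $x$ of consecutive blocks by the word $x'\preceq_kx$ given by Lemma 4. Since $k\geq 2$, the result is a track with the same endpoints. The mode of a letter with rule $L$ just before $x$ belongs to $Q^0_L$, so each $p_i$ has the same mode after $x'$ as after $x$.

The truth of an $\mathsf{A\overline A}$ formula depends only on the endpoints and on the final modes. Taking all the blocks as $x$ thus settles case 2.

Consider case 1. The phase of a letter at position $j\geq0$ is the phase of $(q,j\bmod d)$, where $q$ is its mode after $j$ states. Call a position $j\ge1$ of $\rho$ *critical* if one of the following holds:

- the phase of some $p_i$ at $j$ differs from its phase at $j-1$;
- for some subformula $\chi$ of $\varphi$, the shortest prefix of $\rho$ satisfying $\chi$ is $\rho(1,j)$ (these are the witness positions of [3]);
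- $j=|\rho|$.

A phase that is left is never entered again, so there are $O(|\varphi|)$ critical positions. A *stretch* is a maximal sequence of consecutive blocks with no critical position. Replace every stretch $x$ by the corresponding $x'$. The resulting track $\rho'$ has polynomial length.

We assign to each position $j$ of $\rho'$ a *twin* $\hat\jmath$ in $\rho$.

(i) If $j$ is outside the contracted stretches, or within the first $k$ blocks of one of them, then $\hat\jmath$ is the corresponding position of $\rho$.

(ii) Otherwise, $j$ lies in the last block of a factor of $k$ blocks of some contracted stretch $x'$. Choose an occurrence of this factor in $x$, and let $\hat\jmath$ be the position with the same offset in it.

We claim that, for every subformula $\chi$ of $\varphi$ and every position $j$ of $\rho'$,
$$\mathcal K,\rho'(1,j)\models\chi\iff\mathcal K,\rho(1,\hat\jmath)\models\chi .$$
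The proof is by induction on $\chi$. Boolean connectives are immediate. So are $\langle A\rangle$ and $\langle\overline A\rangle$, as the two prefixes have the same endpoints.

Let $\chi$ be a letter with rule $L$. In situation (i), its modes at $j$ and $\hat\jmath$ are equal. In situation (ii), its run along $x$ lies in a single phase $C$. Its run along $x'$ has the same first and last vertex, so it also lies in $C$. From the beginning of the common factor up to $j$, respectively $\hat\jmath$, the letter reads the same word. This word starts at a block boundary in both tracks, and its length exceeds $(k-1)d\ge d|Q_L|^2$. Lemma 5 gives the equivalence.

Let $\chi=\langle B\rangle\theta$. If no prefix of $\rho$ satisfies $\theta$, then by the inductive hypothesis no prefix of $\rho'$ does, and both sides are false. Otherwise, let $\rho(1,c)$ be the shortest prefix satisfying $\theta$. The position $c$ is critical, so it has a corresponding position $c'$ in $\rho'$. The twin of a position in a contracted stretch lies in the original stretch. Hence $j<c'$ iff $\hat\jmath<c$, and $j>c'$ iff $\hat\jmath>c$. By the inductive hypothesis, $\rho'(1,c')$ is the shortest prefix of $\rho'$ satisfying $\theta$. The two sides of the claim are therefore equivalent to $j>c'$ and to $\hat\jmath>c$, and they agree.

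The twin of $|\rho'|$ is $|\rho|$, so $\rho'$ satisfies $\varphi$. ∎

**Corollary 1.**

1. *In both cases of Theorem 1, $\mathrm{MC}(\mathsf F,\Lambda)\in\mathbf{P^{NP}}$, and its restriction to formulas without $\langle A\rangle$ and $\langle\overline A\rangle$ is in $\mathbf{coNP}$.*
2. *For every $\Lambda$, $\mathrm{MC}(\mathsf{A\overline AB},\Lambda)\in\mathbf{PSPACE}$.*
3. *If all rules of $\Lambda$ are length rules, then $\mathrm{MC}(\mathsf{AB},\Lambda)\in\mathbf P$.*

*Proof.* We follow the scheme of [2]. Process the subformulas $\langle A\rangle\chi$ and $\langle\overline A\rangle\chi$ of the input $\psi$ from the innermost outwards. For each of them and each state $w$, ask whether some track starting (resp., ending) at $w$ satisfies $\chi$, and store the answer. Finally, ask whether some track starting at $w_0$ satisfies $\neg\psi$.

Given the stored answers, a track can be evaluated in a single pass from left to right. One keeps its first and current state, the modes of the letters, and the truth values of the subformulas on the current prefix.

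Under the hypotheses of Theorem 1, each question is thus an $\mathbf{NP}$ query. If $\langle A\rangle$ and $\langle\overline A\rangle$ do not occur, only the final question is asked. This proves item 1. For arbitrary $\Lambda$, the track can be guessed state by state in polynomial space. This proves item 2, which is also implicit in [4].

In the minimal automaton of a length rule all symbols induce the same transformation, so length rules are tame and solvable. Moreover, tracks of every length start at every state. By induction, the truth of an $\mathsf{AB}$ formula then depends only on the length of the track and on the rules of the letters. We can thus replace $\mathcal K$ by a one-state structure, where each question concerns polynomially many tracks. This proves item 3. ∎

## 4 $\mathbf{P^{NP}}$-hardness of model checking for $\mathsf{AB}$ beyond length rules

We reduce from the homogeneous problem $\mathrm{MC}(\mathsf{AB},\{1^*\})$, which is $\mathbf{P^{NP}}$-hard under logarithmic-space reductions [2].

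Here and in the next section, a *strip* is a chain of fresh states. It is specified by giving, for each letter, the word that the letter reads along it; all these words have the same length. A *sink* is a state whose only successor is itself, and at which all letters read the same symbol.

**Theorem 2.** *If some $L\in\Lambda$ is not a length rule, then $\mathrm{MC}(\mathsf{AB},\Lambda)$ is $\mathbf{P^{NP}}$-hard.*

*Proof.* Some two words of equal length differ as to membership in $L$. Changing one symbol at a time, we find $x^+=\alpha a\beta\in L$ and $x^-=\alpha a'\beta\notin L$, with $a,a'\in\Sigma$. Choose such a pair with $|\beta|$ minimal, and put $\ell=|x^+|$. By minimality, for every word $\gamma$ and all proper prefixes $y^+$ of $x^+$ and $y^-$ of $x^-$ of equal length,
$$\gamma y^+\in L\iff\gamma y^-\in L. \tag{3}$$

Let $\mathcal K$ be a homogeneous structure. The structure $\mathcal K'$ has two additional letters $r^+$ and $r^-$, and all its letters have rule $L$. It keeps the states, transitions, and initial state of $\mathcal K$. At these *old* states all letters read $a$. From each old state $w$, a new transition enters a strip of length $\ell$, which leads to a sink. Along this strip, $r^+$ reads $x^+$ and $r^-$ reads $x^-$. An original letter reads $x^+$ if it holds at $w$ in $\mathcal K$, and $x^-$ otherwise.

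The formula $\mathit{len}_j=\langle B\rangle^{j-1}\top\wedge[B]^j\bot$ defines the tracks of length $j$. Write $\Box\chi$ for $\chi\wedge[B]\chi$, and put
$$\mathit{probe}=\mathit{len}_\ell\wedge r^+\wedge\neg r^-,\qquad \mathit{old}=\Box\neg\langle A\rangle\mathit{probe}.$$
A track of length $\ell$ starting at an old state consists of old states followed by a proper, possibly empty, prefix of a strip. By (3), it does not satisfy $\mathit{probe}$. The only track of length $\ell$ starting at the first state of a strip is the strip itself, which does satisfy $\mathit{probe}$. Consequently, a track starting at an old state satisfies $\mathit{old}$ iff it is a track of $\mathcal K$.

Let $\tau$ commute with the Boolean connectives and with $\langle B\rangle$, and put
$$\tau(p)=\Box\langle A\rangle\big(\mathit{len}_2\wedge\langle A\rangle(\mathit{probe}\wedge p)\big),\qquad \tau(\langle A\rangle\chi)=\langle A\rangle(\mathit{old}\wedge\tau(\chi)).$$
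On a track ending at an old state $w$, the argument of $\Box$ in $\tau(p)$ is true iff the strip of $w$ satisfies $p$, that is, iff $p$ holds at $w$ in $\mathcal K$. By induction, $\mathcal K,\rho\models\chi$ iff $\mathcal K',\rho\models\tau(\chi)$, for all tracks $\rho$ of $\mathcal K$. Hence $\mathcal K\models\psi$ iff $\mathcal K'\models\mathit{old}\to\tau(\psi)$. The reduction needs only logarithmic space. ∎

## 5 $\mathbf{PSPACE}$-hardness of model checking for rules with a latch or a fuse

The lower bounds of this section hold for all regular rules, solvable or not. Both are proved by reduction from the following problem.

**Definition 4.** A *toggle program* is a finite directed multigraph with two distinguished vertices $c_{\rm in}$ and $c_{\rm out}$, together with $n$ Boolean variables, all initially $0$. Each edge has a label $(i,b)$: it requires the $i$-th variable to have value $b$, and sets it to $1-b$. A path from $c_{\rm in}$ is *legal* if all its requirements are met. We only consider programs in which every legal path to $c_{\rm out}$ ends with all variables equal to $0$. The program *accepts* if such a path exists.

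Acceptance is $\mathbf{PSPACE}$-hard under logarithmic-space reductions. To see this, take a polynomial-space machine with a binary tape that erases its tape and rewinds its head before accepting. Use one variable per cell, and one vertex per pair of a control state and a head position. An initial chain of edges writes the input. A step that changes the scanned bit is one edge, and a step that keeps it is a pair of consecutive edges $(i,b),(i,1-b)$.

From a program we build a structure $\mathcal K$ with an initial strip, one strip per edge, a final strip, and a sink. We regard the initial strip as an edge entering $c_{\rm in}$, and the final strip as an edge leaving $c_{\rm out}$. For every vertex $c$, the last state of each strip entering $c$ is connected to the first state of each strip leaving $c$. The final strip leads to the sink, and $w_0$ is the first state of the initial strip. All letters have the rule that contains the pattern.

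It remains to label the strips and to give a formula $\varphi$ that holds on some initial track iff the program accepts. Then $\mathcal K\models\neg\varphi$ iff the program does not accept, which suffices since $\mathbf{PSPACE}$ is closed under complement.

For latches, we check the simulation by an invariant, in the spirit of Sistla and Clarke [16]. The difficulty is that we know almost nothing about the truth values that an arbitrary rule takes inside a strip. We therefore use an invariant that only compares letters with one another.

**Theorem 3.** *If some rule of $\Lambda$ has a latch, then $\mathrm{MC}(\mathsf B,\Lambda)$ is $\mathbf{PSPACE}$-hard, even for formulas with a single occurrence of a modality.*

*Proof.* Let $q_0,q_1,e,u_0,u_1,z$ be as in Definition 2, and let $y$ be a word with $\iota y=q_0$. For the $i$-th variable we use a letter $x_i$ and two *guards* $g_i^0,g_i^1$. We also use two *markers* $m,m'$. The strips are labelled as follows.

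| Strip | Words read |
|---|---|
| initial | each $g_i^1$ reads $y\,u_0$; all other letters read $y\,e$ |
| edge $(i,b)$ | $x_i$ reads $e\,u_b\,e$; $\;g_i^b$ reads $e\,u_b\,u_{1-b}$; $\;g_i^{1-b}$ reads $u_{1-b}\,u_b\,e$; all other letters read $e\,e\,e$ |
| final | $m$ reads $u_0\,z$; all other letters read $e\,z$ |

Let
$$\varphi=\neg(m\leftrightarrow m')\wedge[B]\theta,\qquad\theta=\bigwedge_{i=1}^n\big((x_i\leftrightarrow g_i^0)\vee(x_i\leftrightarrow g_i^1)\big).$$
At the end of the initial strip and of every edge strip, each guard $g_i^b$ is in mode $q_b$ and both markers are in mode $q_0$. If the path followed so far is legal, $x_i$ is in mode $q_b$, where $b$ is the current value of the $i$-th variable.

Suppose that the program accepts. Consider the track that follows a legal path to $c_{\rm out}$ and stops at the end of the final strip. We check that, at every position, each $x_i$ has the same mode as one of its guards.

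- In the strip of an edge $(i,b)$, the letter $x_i$ agrees with $g_i^b$ during the first two thirds. In the last third it agrees with $g_i^{1-b}$, as both start from $q_{1-b}$ and read $e$.
- In every other strip, $x_i$ agrees throughout with the guard indexed by the current value of the $i$-th variable.

So $\theta$ holds on all prefixes. The markers end in the modes $q_1z$ and $q_0z$, hence $\varphi$ holds.

Conversely, let an initial track satisfy $\varphi$. The markers read the same symbols before the final strip, so the track enters that strip, and it thus follows a path to $c_{\rm out}$. Suppose that this path is not legal, and let $(i,b)$ label the first edge whose requirement fails. The letter $x_i$ enters the strip of this edge in mode $q_{1-b}$. After $|e|+|z|$ states of the strip, $x_i$ is in mode $q_{1-b}z$, whereas both its guards are in mode $q_bz$. Since $z$ separates $q_0$ and $q_1$, this proper prefix violates $\theta$, a contradiction. ∎

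With a fuse, the automata themselves remember an illegal step, and no modality is needed.

**Theorem 4.** *If some rule of $\Lambda$ has a fuse, then $\mathrm{MC}(\mathsf{Prop},\Lambda)$ is $\mathbf{PSPACE}$-hard.*

*Proof.* We use the notation of Definition 2. Let $z$ separate $s$ and $t$, and put $c=s'f=t'f$. Then $z$ separates $c$ from one of $s$ and $t$. By symmetry, we may assume that it separates $c$ from $s$.

A *cell* is a pair of letters that read the same symbols everywhere outside the initial strip. We use two cells $C_i^0,C_i^1$ for the $i$-th variable, and two markers $m,m'$.

| Strip | Words read |
|---|---|
| initial | each $C_i^0$ reads $(y_se,\,y_te)$; each $C_i^1$ reads $(y_su,\,y_tu)$; the markers read $y_se$ |
| edge $(i,b)$ | $C_i^b$ reads $f\,u$; $\;C_i^{1-b}$ reads $e\,v$; all other letters read $e\,e$ |
| final | each $C_i^1$ reads $e\,v\,z$; $\;m$ reads $u\,f\,z$; all other letters read $e\,e\,z$ |

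Let
$$\varphi=\neg(m\leftrightarrow m')\wedge\bigwedge_{\text{cells }(p,p')}\neg(p\leftrightarrow p').$$
Consider the modes after a legal path. By induction on the path, if the $i$-th variable has value $b$, then $C_i^b$ is in $(s,t)$ and $C_i^{1-b}$ is in $(s',t')$. Both markers are in $s$.

A legal path to $c_{\rm out}$ ends with all variables equal to $0$. After the final strip, every cell is then in $(sz,tz)$, and the markers are in $cz$ and $sz$. So $\varphi$ holds.

Conversely, an initial track satisfying $\varphi$ enters the final strip, because the markers read the same symbols before it. Suppose that its path is not legal, and let $(i,b)$ label the first edge whose requirement fails. There, $C_i^b$ reads $f$ from $(s',t')$. From then on its two letters have the same mode, which contradicts $\varphi$. ∎

The two constructions also give a lower bound that does not depend on any complexity assumption.

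**Corollary 2.** *If some rule of $\Lambda$ is not tame, then for every $n\ge1$ there are a $\Lambda$-structure with $O(n)$ states and a $\mathsf B$ formula of size $O(n)$ that has a counterexample, but none of length less than $2^n$. Hence, for admissible $\Lambda$, the polynomial-size model-track property holds for $\mathsf{A\overline AB}$ if and only if all rules of $\Lambda$ are tame.*

*Proof.* Consider the program with vertices $c_{\rm in}=c_1,\dots,c_{n+1}=c_{\rm out}$. For each $i\le n$, it has an edge $(i,0)$ from $c_i$ to $c_1$ and an edge $(i,1)$ from $c_i$ to $c_{i+1}$. It increments a binary counter until overflow, so its only legal path to $c_{\rm out}$ has at least $2^n$ edges. In both constructions, every initial track satisfying $\varphi$ follows this path. The last assertion follows by Theorem 1. ∎

Corollary 1 and Theorems 2–4 yield the table of Section 2 and, in particular, the trichotomy.

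**Theorem 5.** *Let $\Lambda$ be a finite non-empty set of regular rules.*

1. *If all its rules are length rules, then $\mathrm{MC}(\mathsf{AB},\Lambda)\in\mathbf P$.*
2. *If $\Lambda$ is admissible, all its rules are tame, and some rule is not a length rule, then $\mathrm{MC}(\mathsf{AB},\Lambda)$ and $\mathrm{MC}(\mathsf{A\overline AB},\Lambda)$ are $\mathbf{P^{NP}}$-complete.*
3. *If some rule has a latch or a fuse, then $\mathrm{MC}(\mathsf F,\Lambda)$ is $\mathbf{PSPACE}$-complete for each $\mathsf F\in\{\mathsf B,\mathsf{AB},\mathsf{\overline AB},\mathsf{A\overline AB}\}$.*

*Every admissible $\Lambda$ falls under exactly one of the three cases.*

Under homogeneity, the fragments with $\langle B\rangle$ considered here have the same complexity bounds as their mirror images with $\langle E\rangle$ [2, 3]. For a rule that is not closed under reversal, the two can be far apart.

**Corollary 3.** *Let $\Lambda$ consist of the response rule. Then $\mathrm{MC}(\mathsf B,\Lambda)$ is $\mathbf{PSPACE}$-complete, whereas $\mathrm{MC}(\mathsf E,\Lambda)\in\mathbf{coNP}$ and $\mathrm{MC}(\mathsf{A\overline AE},\Lambda)\in\mathbf{P^{NP}}$.*

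*Proof.* The rule has a latch, which gives the first claim. Its reversal says that the first symbol other than $n$, if any, is $g$. The only cycles in the minimal automaton of the reversal are self-loops, so the reversal is tame and solvable.

Given $\mathcal K$ and $\psi$, reverse the rule and all transitions, exchange $\langle A\rangle$ with $\langle\overline A\rangle$, and replace $\langle E\rangle$ by $\langle B\rangle$. We must then decide whether all tracks *ending* at $w_0$ satisfy the new formula. Neither Theorem 1 nor item 1 of Corollary 1 uses left-totality, and the algorithm handles questions about the last state of a track. So both upper bounds follow. ∎

## 6 Conclusions and future work

We have shown that the $\mathbf{P^{NP}}$ bound for $\mathsf{AB}$ and $\mathsf{A\overline AB}$ extends from homogeneity to every admissible set of tame rules. Unless $\mathbf{P^{NP}}=\mathbf{PSPACE}$, it extends to no regular rule that is not tame. For admissible sets, the same border separates, unconditionally, polynomial from exponential counterexamples.

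We have not classified the sets of tame rules that are not admissible. For them we only know that $\mathsf{AB}$ is $\mathbf{P^{NP}}$-hard and in $\mathbf{PSPACE}$. Solvability enters the argument only through Olson's theorem, in Case 2 of Lemma 4. The trichotomy would therefore extend to all regular rules if the following were true: for every fixed finite group $G$, there is a polynomial $\pi$ such that every sequence of $\pi(n)$ elements of $G^n$ has a non-empty subsequence whose product, in the given order, is the identity. We leave this question open.
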